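# Residual-Biased Dynamic Weights Can Lose a Power of $k$ on Three Subspaces, but Not on Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamic weights in parallel fixed point algorithms favor the constraints with larger residuals. We study their effect for projections onto $M$ closed subspaces of a real Hilbert space, starting in the sum of the orthogonal complements. Constant weights then give the rate $O(k^{-1/2})$. Among weights proportional to a continuous nondecreasing function of the relative residual, we show that this rate holds for all relaxation parameters if and only if $M=2$ or the function is constant. In every other case, for sufficiently small relaxation parameters, there is an example in which equal weights converge linearly while the dynamic weights have error at least $ck^{-1/2+\eta}$ with $\eta>0$. For residual-proportional weights, such an example exists for every relaxation parameter in $(0,2)$. The separation between linear and polynomial convergence persists for the inertial dynamic subgradient algorithm on the minimum-norm problem, with small inertial factors and subgradient steps at most $1/2$.

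**Keywords.** Equilibrium problems, Fixed point problems, Dynamic weight, Simultaneous projections, Inertial method, Rate of convergence.

## 1. Introduction

Let $H$ be a real Hilbert space, let $T_1,\dots,T_M:H\to H$ be mappings with a nonempty common fixed point set $C$, and let $f:H\times H\to\mathbb R$. The equilibrium problem over $C$ is the following:

$$\text{Find } q\in C \text{ such that } f(q,y)\ge0,\quad\forall y\in C. \tag{1.1}$$

Khonchaliew, Nimana and Petrot [9] proposed the method below for strongly monotone $f$ and quasi-nonexpansive $T_j$. They proved strong convergence under regularity assumptions, with vanishing nonsummable steps $\beta_k$ and safeguarded inertial factors $\theta_k\in[0,\tau]$.

**Algorithm 1** Inertial Dynamic Subgradient Algorithm (IDSA) [9]

- **Step 1.** $w_k=x_k+\theta_k(x_k-x_{k-1})$.
- **Step 2.** $y_k=w_k+\alpha_k\big(\sum_j\sigma_j(w_k)T_jw_k-w_k\big)$.
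- **Step 3.** $x_{k+1}=y_k-\mu\beta_kz_k$, where $z_k$ is a subgradient of $f(y_k,\cdot)$ at $y_k$.

The weights in Step 2 depend on the current point, as in [3, 13]. Writing $r_j(x)=\|x-T_jx\|$, the choice used in [9] is

$$\sigma_j=\frac{r_j}{r_1+\dots+r_M}. \tag{1.2}$$

This is the case $g(t)=t$ of the family

$$\sigma_j=\frac{g(r_j/\max_lr_l)}{\sum_ig(r_i/\max_lr_l)}, \tag{1.3}$$

where $g:[0,1]\to[0,\infty)$ is continuous and nondecreasing, and $g(1)>0$. Equal weights are used when all residuals vanish.

Such a bias is meant to speed up the method. At any given point it gives a value of $\sum_j\sigma_jr_j^2$, and hence a guaranteed one-step progress, at least as large as equal weights do. We ask whether the resulting method is also at least as fast in the long run.

There is a standard setting for this question. Let $T_j$ be the orthogonal projection onto a closed subspace $C_j$, and iterate Step 2 alone:

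$$x_{k+1}=x_k+\alpha_k\Big(\sum_j\sigma_j(x_k)T_jx_k-x_k\Big),\qquad x_1\in Y:=C_1^\perp+\dots+C_M^\perp. \tag{1.4}$$

The condition $x_1\in Y$ says that the projection of $x_1$ onto $C$ is $0$ and admits Lagrange multipliers.

Constant positive weights give $\|x_k\|=O(k^{-1/2})$. Reich and Zalas [14] proved the same rate for cyclic projections. Borodin and Kopecká [2] proved it for remotest projections onto two subspaces and asked about the rate for three or more. For greedy selection among *infinitely many* hyperplanes, the rate fails by a result of Livshitz and Temlyakov [12], and Klusowski and Siegel [10] found the sharp exponent. Those examples put all the weight on one constraint at each step. We know of no earlier result of this kind for (1.2), or for weights close to constant ones.

In this paper we prove the following.

1. For a rule (1.3), iteration (1.4) has the rate $O(k^{-1/2})$ for all subspaces, all $x_1\in Y$ and all constant relaxation parameters in $(0,1)$ if and only if $M=2$ or $g$ is constant.
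2. If $M\ge3$ and $g$ is not constant, then for all sufficiently small relaxation parameters there is an example with $\|x_k\|\ge ck^{-1/2+\eta}$, $\eta>0$, on which equal weights converge linearly. If $g(t)>g(0)$ for $t>0$, every relaxation parameter in $(0,2)$ is covered. This includes (1.2), as well as rules whose weights stay arbitrarily close to $1/M$.
3. Under the assumptions of item 2, there are finite-dimensional examples in which the ratio of the two iteration counts, at a suitable accuracy, is exponential in the dimension.

The lower bound extends, with an explicit factor for Step 3, to the IDSA with $f(x,y)=\langle x,y-x\rangle$, small $\tau$ and $\mu\beta_k\le1/2$.

The examples have widely separated time scales, a device also used for products of projections in [11]. On the $n$-th scale the algorithm performs, in effect, the $n$-th step of Gaussian elimination for a matrix that depends on the weights. The residuals make the weights alternate between two values, so the algorithm interlaces the columns of two Cholesky factors. Each factor alone is stable, but the interlaced elimination is not. This instability comes from the classical fact that a bounded harmonic function can have an unbounded conjugate [6].

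Section 2 collects the tools. Section 3 contains the construction and the main theorems. Section 4 applies them to specific rules, and Section 5 concludes.

## 2. Preliminaries

Unless stated otherwise, $C_1,\dots,C_M$ are closed subspaces, $T_j$ is the projection onto $C_j$, and $Q_j=I-T_j$. We put

$$J(x)=\max_jr_j(x),\qquad \|x\|_Y=\inf\Big\{\sum_j\|v_j\|:x=\sum_jv_j,\ v_j\in C_j^\perp\Big\}.$$

Then

$$|\langle x,h\rangle|\le\|x\|_YJ(h),\qquad x\in Y,\ h\in H. \tag{2.1}$$

We write $a\lesssim b$ or $a=O(b)$ for a bound by a constant multiple of $b$. In estimates, $c$ and $C$ denote positive constants that may change from line to line.

**Definition 2.1.** *Nonnegative weights with sum one are $\lambda$-regular, where $\lambda>0$, if $\sum_j\sigma_j(x)r_j(x)^2\ge\lambda J(x)^2$ for all $x$.*

The regularity condition of [9] implies this one. Every rule (1.3) is $1/M$-regular.

**Lemma 2.2.** [5] *If $A,B$ are bounded positive operators and $A\le a^2B$, then every $A^{1/2}x$ equals $B^{1/2}y$ for some $y$ with $\|y\|\le a\|x\|$.*

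The next statement follows from the weak-type maximal inequality for finite measures [15, Theorem 7.4].

**Lemma 2.3.** *Let $h:\mathbb R\to\mathbb R$ be bounded and nondecreasing, and let $a>0$. For all $u$ outside a set of finite Lebesgue measure, $|h(u')-h(u)|\le a|u'-u|$ for every $u'$.*

Inertia is handled by an energy estimate in the spirit of [1].

**Lemma 2.4.** *Let $0<\kappa\le1$, $\theta_k\in[0,\kappa/10]$ and $\omega_k=\sum_{l\ge k}\theta_k\cdots\theta_l$. For a sequence $\{q_k\}$ in a Hilbert space, put*

$$d_k=q_k-q_{k-1},\qquad w_k=q_k+\theta_kd_k,\qquad D_k=w_k-q_{k+1},$$
$$\hat q_k=q_k+\omega_kd_k,\qquad \mathcal E_k[q]=\|\hat q_k\|^2+\tfrac\kappa4\|d_k\|^2.$$

*Then*

$$\hat q_{k+1}=\hat q_k-(1+\omega_{k+1})D_k. \tag{2.2}$$

*Suppose that, for some $b_k,b_k'\ge0$,*

$$2\langle w_k,D_k\rangle\ge(1+\kappa)\|D_k\|^2+b_k-b_k'. \tag{2.3}$$

*Then $\mathcal E_{k+1}[q]\le\mathcal E_k[q]-\frac\kappa8\|d_k\|^2-b_k+2b_k'$.*

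*Proof.* We have $\omega_k=\theta_k(1+\omega_{k+1})\le\kappa/9$ and $d_{k+1}=\theta_kd_k-D_k$. These give (2.2). Since $\hat q_k-w_k=\theta_k\omega_{k+1}d_k$, squaring (2.2) and using (2.3) gives

$$\|\hat q_{k+1}\|^2\le\|\hat q_k\|^2-\big(\kappa-\tfrac\kappa9-\tfrac\kappa{90}\big)\|D_k\|^2+\tfrac\kappa{81}\|d_k\|^2-b_k+2b'_k.$$

Add the inequality $\frac\kappa4\|d_{k+1}\|^2\le\frac\kappa{200}\|d_k\|^2+\frac\kappa2\|D_k\|^2$. □

The energy $\mathcal E_k[q]$ is comparable to $\|q_k\|^2+\|d_k\|^2$ and to $\|w_k\|^2+\|d_k\|^2$, with constants depending only on $\kappa$.

The last two lemmas provide the instability.

**Lemma 2.5.** *For every $\delta_0>0$ there is a real polynomial $\varphi$ such that:*

- *$\varphi(0)=1$, and $\varphi$ has no zero in the closed unit disc;*
- *$|\varphi|^2$ and $|\varphi|^{-2}$ are within $\delta_0$ of $1$ on the unit circle;*
- *$\varphi(\zeta_0)+\varphi(-\zeta_0)=0$ for some $0<|\zeta_0|<1$.*

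*Proof.* For $a>0$, the function $\exp(a\arctan\zeta)$ has modulus between $e^{-a\pi/4}$ and $e^{a\pi/4}$ in the unit disc. Its even part $\cosh(a\arctan\zeta)$ vanishes at $i\tanh(\pi/(2a))$. Choose $a$ small, and replace $\zeta$ by $\rho\zeta$ with $\tanh(\pi/(2a))<\rho<1$. By uniform convergence and Hurwitz's theorem, a Taylor polynomial of high degree has the stated properties. □

Put $\Phi=1/\varphi$. Let $\mathcal H$ be the Hilbert space of power series with real square-summable coefficients. Define bounded operators on $\mathcal H$ by

$$S_0y=\frac{y-y(0)}{\zeta},\qquad S_1y=\frac{y-y(0)\Phi}{\zeta},\qquad S=S_0S_1.$$

**Lemma 2.6.** *There are a nonempty open cone $\mathcal K\subset\mathcal H\setminus\{0\}$, a seminorm $|\cdot|_+$ comparable to the norm on $\mathcal K$, and constants $\gamma>1$, $\delta_1>0$, $\ell\in\mathbb N$ such that for $y\in\mathcal K$:*

*(i) if $\|y'-Sy\|\le\delta_1\|y\|$, then $y'\in\mathcal K$ and $|y'|_+\ge\gamma|y|_+$;*

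*(ii) the first $\ell$ coefficients of $y$ have Euclidean norm at least $c\|y\|$.*

*Proof.* Denote even parts by the subscript $e$. Then $(Sy)_e=(y_e-y(0)\Phi_e)/\zeta^2$. Since $\Phi_e(\zeta_0)=0$,

$$(Sy)_e(\zeta_0)=\zeta_0^{-2}y_e(\zeta_0).$$

Thus $\zeta_0^{-2}$ lies in the spectrum of the complexification of $S$.

The operator $S$ is a finite-rank perturbation of the contraction $S_0^2$. Its spectrum outside the closed unit disc therefore consists of isolated eigenvalues of finite multiplicity [8]. Choose $\gamma\in(1,|\zeta_0|^{-2})$ so that the circle of radius $\gamma$ misses the spectrum. The Riesz projection $P_+$ for the part outside this circle is real, nonzero and of finite rank.

By the spectral radius formula, there are $\gamma_-<\gamma<\gamma_+$ and an equivalent norm $\|\cdot\|_*$ in which $S$ expands $\operatorname{ran}P_+$ by at least $\gamma_+$ and has norm at most $\gamma_-$ on $\ker P_+$. Set

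$$|y|_+=\|P_+y\|_*,\qquad \mathcal K=\{y:\|y-P_+y\|_*<|y|_+\}.$$

Then (i) holds for small $\delta_1$. On $\mathcal K$ we have $\|y\|\lesssim\|P_+y\|$. Since $P_+$ has finite rank, its norm on the series whose first $\ell$ coefficients vanish tends to zero as $\ell\to\infty$. This gives (ii). □

## 3. Main Results

We consider weights $\sigma=\sigma(r_1,\dots,r_M)$ that depend only on the residuals, and put

$$\psi(t)=\sigma_M(1,\dots,1,t).$$

The lower bounds use the following conditions:

- $(B1)$ $\sigma(ar)=\sigma(r)$ for $a>0$, and permuting the residuals permutes the weights in the same way;
- $(B2)$ $\psi$ is nondecreasing on $[0,\infty)$ and is not constant on $(0,1)$.

To cover all relaxation parameters, we add:

- $(B3)$ $\psi$ is continuous at $0$, and $\psi(t)>\psi(0)$ for all $t>0$.

For $f(x,y)=\langle x,y-x\rangle$, the solution of (1.1) is $q=0$. With $x_0=x_1$, the IDSA becomes

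$$w_k=x_k+\theta_k(x_k-x_{k-1}),\qquad x_{k+1}=(1-\mu\beta_k)\Big(w_k-\alpha_k\sum_j\sigma_j(r(w_k))Q_jw_k\Big). \tag{3.1}$$

We allow arbitrary sequences satisfying

$$\alpha_k\in[\alpha_-,\alpha_+]\subset(0,2),\qquad\theta_k\in[0,\tau],\qquad\mu\beta_k\in[0,\tfrac12]. \tag{3.2}$$

Iteration (1.4) is the case $\theta_k=\beta_k=0$.

### 3.1. Two reductions

We first remove Step 3, and then record the behavior of constant weights.

**Lemma 3.1.** *Let the weights be scale-invariant, and let (3.2) hold with $\tau\le1/6$. Then $x_k=\pi_k\tilde x_k$, where $\{\tilde x_k\}$ has the same starting point and satisfies (3.1) with $\beta_k=0$ and inertial factors in $[0,8\tau]$. Moreover,*

$$\prod_{i<k}(1-\mu\beta_i)^2\le\pi_k\le1.$$

*Proof.* Define $\pi_0=\pi_1=1$ and $\pi_{k+1}=(1-\mu\beta_k)(\pi_k+\theta_k(\pi_k-\pi_{k-1}))$. Put $m_k=\pi_{k-1}/\pi_k$.

For $m\in[1,4]$ we have $1-\theta_k(m-1)\ge m^{-1/2}$. By induction,

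$$1\le m_{k+1}\le\frac{m_k^{1/2}}{1-\mu\beta_k}\le4.$$

Multiplying these inequalities gives the bounds on $\pi_k$. By scale invariance, $\tilde x_k=x_k/\pi_k$ satisfies the stated recursion with inertial factor $\theta_km_k/(1-\theta_k(m_k-1))\le8\theta_k$. □

**Lemma 3.2.** *Let the weights be constant and positive, and put $A=\sum_j\sigma_jQ_j$. Let (3.2) hold with $\tau$ sufficiently small in terms of $\alpha_+$. Then, for $x_1\in Y$,*

$$\|x_k\|\le C\|x_1\|_Yk^{-1/2},$$

*where $C$ depends only on $\alpha_\pm$ and $\min_j\sigma_j$. If $x_1$ lies in the spectral subspace of $A$ for some $[a,1]$ with $a>0$, then $\|x_k\|$ decays geometrically.*

*Proof.* By Lemma 3.1 we may take $\beta_k=0$. Then $x_k=p_k(A)x_1$, where $p_k(s)$ solves the scalar recursion with $D_k=\alpha_ksw_k$, for $s\in[0,1]$.

Choose $\kappa$ with $(1+\kappa)\alpha_+<2$. Then (2.3) holds with $b_k=csw_k^2$ and $b'_k=0$. Lemma 2.4 gives $|p_k(s)|\le Ce^{-csk}$, which proves the second assertion. By (2.1),

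$$\|x_k\|^2=\langle x_1,p_k(A)x_k\rangle\lesssim\|x_1\|_Y\,\|A^{1/2}p_k(A)\|\,\|x_k\|.$$

Since $\|A^{1/2}p_k(A)\|\lesssim k^{-1/2}$, the first assertion follows. □

### 3.2. The construction

In this subsection, $M\ge3$ and $(B1)$, $(B2)$ hold. Note that $\psi(1)=1/M\le1/3$.

**Lemma 3.3.** *There are $\Gamma>0$ and $0<t_0<t_1<1$ such that $\psi(t_0)<\psi(t_1)$ and*

$$|\psi(t)-\psi(t_i)|\le\Gamma\,|t-t_i|/t_i,\qquad t\ge0,\quad i=0,1. \tag{3.3}$$

*Under $(B3)$, any $\Gamma\in(0,1)$ can be prescribed, and we can require $t_1\le\Gamma$.*

*Proof.* The function $\psi$ is bounded and differentiable almost everywhere. Two points of differentiability with different values prove the first assertion.

Under $(B3)$, choose $\bar t\in(0,1)$ with $\psi(\bar t)-\psi(0)\le\Gamma/2$. Apply Lemma 2.3 to $u\mapsto\psi(\min\{e^u,\bar t\})$. We obtain arbitrarily small $t_*\le\Gamma\bar t/2$ such that

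$$|\psi(t)-\psi(t_*)|\le\tfrac\Gamma2|\log(t/t_*)|,\qquad0<t\le\bar t.$$

This gives (3.3) at $t_*$ for $t\in[t_*/2,\bar t]$. For $t<t_*/2$, the left side of (3.3) is at most $\Gamma/2$ and the right side is at least $\Gamma/2$. For $t>\bar t$, the right side is at least $1$. Take one such point as $t_1$ and a sufficiently small one as $t_0$. □

Extend $t_n$ to all integers with period two, and put

$$\psi_n=\psi(t_n),\qquad\chi_n=\frac{2\psi_n}{1+\psi_n}\in[0,\tfrac12],\qquad\rho_n=\frac{t_n^2}{2(1-\chi_n)^2-t_n^2\chi_n^2}\in(0,4].$$

For $d\in\mathbb N\cup\{\infty\}$, let $K$ be the Hilbert space with orthonormal basis $\{e_n:n\in\mathbb N,\ n\le d\}$, and let $X=K\oplus K$. Within $X$ we identify $e_n$ with $(0,e_n)$. Let $\Pi_n$ be the projection onto $K\oplus\operatorname{span}\{e_1,\dots,e_n\}$. In particular, $\Pi_0$ projects onto the first summand.

For a positive invertible operator $N$ on $X$, we write

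$$\|p\|_N=\langle Np,p\rangle^{1/2},\qquad t(p)=\frac{\|\Pi_0p\|}{\|p\|_N},$$
$$N_a=(1-a)N+a\Pi_0,\qquad\mathcal A(p)=N_{\psi(t(p))}\,p,$$

with $\mathcal A(0)=0$.

**Lemma 3.4.** *There is a polynomial $\varphi$ as in Lemma 2.5, of degree $L$ and independent of $d$, with the following property. For every $d>L$ there are an operator $N$ and vectors $\xi_n\in e_n+\operatorname{ran}\Pi_{n-1}$, $L<n\le d$, such that:*

*(i) $cI\le N\le CI$ and $\|\xi_n\|\le C$ with absolute constants, and $\Pi_0N\Pi_0=\frac12\Pi_0$;*

*(ii) $t(\xi_n)=t_n$;*

*(iii) $\mathcal A(\xi_n)$ is a scalar multiple of $\nu_n$, where $\nu_n=e_n$ for even $n$, and $\nu_n=\sum_{0\le i\le d-n}\Phi_ie_{n+i}$ for odd $n$.*

*Here $\Phi_i$ are the Taylor coefficients of $\Phi=1/\varphi$.*

*Proof.* We first work on $\ell^2(\mathbb Z)$, with the shift $Ue_n=e_{n+1}$. Let $\Theta=\Phi(U)\Phi(U)^*$. Put $o_n=e_n$ for even $n$ and $o_n=\varphi(U)^*e_n$ for odd $n$.

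The vector $o_n-e_n$ is supported in $[n-L,n-1]$. Also,

$$\|\Theta-I\|\le\delta_0,\qquad\|o_n-e_n\|^2=\|o_n\|^2-1\le\delta_0,$$

and $\Theta o_n=\Phi(U)e_n$ for odd $n$.

Choose a diagonal operator $\Delta$ with two-periodic entries so that

$$\langle\Delta o_n,o_n\rangle=\frac{1+\chi_0\rho_n}{1+\chi_1\rho_n}\langle\Theta o_n,o_n\rangle\quad\text{for all }n. \tag{3.4}$$

These are two linear equations for two entries. Their matrix tends to the identity as $\delta_0\to0$, so they are solvable for small $\delta_0$.

Since $\chi_0\ne\chi_1$, we can define self-adjoint operators $A_1,A_2$ by

$$A_1+\chi_0A_2=\Delta,\qquad A_1+\chi_1A_2=\Theta. \tag{3.5}$$

Then (3.4) says that $\langle A_2o_n,o_n\rangle=\rho_n\langle A_1o_n,o_n\rangle$. As $\delta_0\to0$, in operator norm,

$$A_1\to\operatorname{diag}\frac1{1+\chi_1\rho_n},\qquad A_2\to\operatorname{diag}\frac{\rho_n}{1+\chi_1\rho_n}.$$

Both limits are strictly positive. Fix $\delta_0\le1$ so small that $\frac14I\le A_1\le2I$ and $0\le A_2\le5I$.

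Now compress $A_1,A_2$ to $K$, keeping their names, and let $G=A_2^{1/2}$. Define

$$\|(z,x)\|_N^2=\tfrac12\|z-Gx\|^2+\tfrac12\langle A_1x,x\rangle,\qquad\xi_n=\big((1-\chi_n)Go_n,\ o_n\big).$$

Assertion (i) follows from the bounds on $A_1$, $A_2$ and $o_n$. The definition of $\rho_n$ gives

$$t(\xi_n)^2=\frac{2(1-\chi_n)^2\rho_n}{1+\chi_n^2\rho_n}=t_n^2,$$

which is (ii). Finally,

$$N\xi_n=\tfrac12\big(-\chi_nGo_n,\ (A_1+\chi_nA_2)o_n\big).$$

The first component of $N_{\psi_n}\xi_n$ vanishes, because $(1-\psi_n)\chi_n/2=\psi_n(1-\chi_n)$. By (3.5), the second is a multiple of $\nu_n$. □

For $p\in X$ and $L<n\le d$, put

$$s=\langle p,e_n\rangle,\qquad u=p-s\xi_n,\qquad h=(I-\Pi_n)p. \tag{3.6}$$

Then $u-h\in\operatorname{ran}\Pi_{n-1}$ and $\|u\|\lesssim\|p\|$. The next lemma shows that the iteration pulls $p$ toward the line through $\xi_n$.

**Lemma 3.5.** *There is $\bar\alpha\in(0,2]$, depending only on $\sigma$ and equal to $2$ under $(B3)$, with the following property. If $\alpha_+<\bar\alpha$, then $t_0,t_1$ can be chosen so that*

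$$\|\mathcal A(p)-s\mathcal A(\xi_n)\|\le C\|u\|, \tag{3.7}$$
$$2\langle\mathcal A(p),p\rangle\ge\alpha_+\|\Pi_0\mathcal A(p)\|^2+c\|p\|^2, \tag{3.8}$$
$$2\langle\mathcal A(p),u-h\rangle\ge\alpha_+\|\Pi_0\mathcal A(p)\|^2+c\|u\|^2-C\|p\|\|h\|. \tag{3.9}$$

*The constants are independent of $p$, $n$ and $d$.*

*Proof.* Let $p\ne0$, and write $t=t(p)$, $a=\psi(t)$ and $\xi=\xi_n$. Since $\|\Pi_0\xi\|=t_n\|\xi\|_N$,

$$|t-t_n|\,\|p\|_N\le\|\Pi_0u\|+t_n\|u\|_N.$$

As $|s|\le\|p\|$, (3.3) gives

$$|s|\,|a-\psi_n|\lesssim\Gamma\|u\|/t_n \tag{3.10}$$

with an absolute constant. Hence (3.7) follows from the identity

$$\mathcal A(p)-s\mathcal A(\xi)=N_au+s(a-\psi_n)(\Pi_0-N)\xi. \tag{3.11}$$

Since $\Pi_0N_a\Pi_0\le I$, we have

$$\|\Pi_0N_av\|^2\le\langle N_av,v\rangle,\qquad v\in X. \tag{3.12}$$

Also $\langle N_ap,p\rangle=(1-a+at^2)\|p\|_N^2\ge\frac23\|p\|_N^2$, because $a\le1/3$ when $t\le1$. This proves (3.8) for every $\alpha_+<2$. It remains to prove (3.9).

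**Case 1.** Suppose that only $(B1)$ and $(B2)$ are assumed. Let

$$m=\frac{1-a+at_n^2}{1-\psi_n+\psi_nt_n^2}\in[t_n^2,\tfrac32],$$

so that $\langle N_a\xi,\xi\rangle=m\langle N_{\psi_n}\xi,\xi\rangle$. Monotonicity of $\psi$ gives

$$(1-a+at^2)(1-\psi_n+\psi_nt_n^2)-(1-\psi_n+\psi_nt^2)(1-a+at_n^2)=(a-\psi_n)(t^2-t_n^2)\ge0.$$

Thus $\langle N_ap,p\rangle\ge m\langle N_{\psi_n}p,p\rangle$. Using $\Pi_{n-1}N_{\psi_n}\xi=0$, we obtain

$$2\langle N_ap,u\rangle\ge\langle N_ap,p\rangle-s^2\langle N_a\xi,\xi\rangle\ge m\big(\langle N_{\psi_n}u,u\rangle+2s\langle N_{\psi_n}\xi,h\rangle\big).$$

Therefore $2\langle\mathcal A(p),u-h\rangle\ge c_1\|u\|^2-C\|p\|\|h\|$. By (3.7), $\|\Pi_0\mathcal A(p)\|^2\le C_1\|u\|^2$. The constants $c_1,C_1$ depend only on $t_0,t_1,\Gamma$. So (3.9) holds with $\bar\alpha=\min\{2,c_1/C_1\}$.

**Case 2.** Suppose that $(B3)$ also holds. We take $\Gamma$ small and $t_1\le\Gamma$. The constants in this case are independent of $\Gamma$.

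From $\Pi_{n-1}N_{\psi_n}\xi=0$ we get $\Pi_{n-1}(\Pi_0-N)\xi=\Pi_0\xi/(1-\psi_n)$, a vector of norm $O(t_n)$. By (3.10) and (3.11),

$$\Pi_{n-1}\mathcal A(p)=\Pi_{n-1}N_au+O(\Gamma\|u\|).$$

Together with (3.12), this yields

$$2\langle\mathcal A(p),u-h\rangle-\alpha_+\|\Pi_0\mathcal A(p)\|^2\ge(2-\alpha_+)\langle N_au,u\rangle-C\Gamma\|u\|^2-C\|p\|\|h\|.$$

We claim that $\langle N_au,u\rangle\ge c\|u\|^2/M$. If $t\le1$, this holds because $1-a\ge2/3$. If $t>1$, then $a\ge1/M$, and for small $\Gamma$,

$$\|\Pi_0u\|\ge\|p\|_N-C\Gamma\|p\|\ge c\|u\|.$$

This proves the claim. Choosing $\Gamma$ small in terms of $M$ and $2-\alpha_+$ gives (3.9). □

We can now define the subspaces. Let $\varepsilon>0$ be small. Let $E$ be the self-adjoint operator on $X$ that is the identity on the first summand and satisfies $Ee_n=\varepsilon^ne_n$. Then $B=ENE$ has norm at most $\frac12+O(\varepsilon)$, so $0\le B\le I$.

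We use a variant of Halmos's dilation of a positive contraction to a projection; compare [7]. On $H=X^3$, define for $j=1,\dots,M-1$

$$V_j(x,x',x'')=B^{1/2}x+(I-B)^{1/2}\Big(x'\cos\tfrac{2\pi j}{M-1}+x''\sin\tfrac{2\pi j}{M-1}\Big).$$

Set

$$C_j=\ker V_j\quad(j<M),\qquad C_M=\{(x,x',x''):\Pi_0x=0\}.$$

Since $V_jV_j^*=I$, we have $Q_j=V_j^*V_j$ for $j<M$. Identify $X$ with $X\oplus0\oplus0$. Because $M-1\ge2$,

$$\frac1{M-1}\sum_{j<M}V_j^*=B^{1/2}. \tag{3.13}$$

At $x\in X$, the first $M-1$ residuals equal $\|Ex\|_N$ and the last equals $\|\Pi_0Ex\|$. By $(B1)$ and (3.13), iteration (3.1) stays in $X$. For $\beta_k=0$ it reads

$$x_{k+1}=w_k-\alpha_kE\mathcal A(p_k),\qquad p_k=Ew_k. \tag{3.14}$$

It preserves $\operatorname{ran}E$. Moreover, $B\ge cE^2$, so Lemma 2.2 and (3.13) give

$$\operatorname{ran}E\subset Y,\qquad\|x\|_Y\lesssim\|E^{-1}x\|. \tag{3.15}$$

For $x\in\operatorname{ran}E$, let $\Lambda_nx=E^{-1}(I-\Pi_{n-1})x$. This vector lists the rescaled coordinates of $x$ from the $n$-th onward. Put $d_k=x_k-x_{k-1}$. We call a time $k$ *$(n,R)$-prepared* if

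$$\|\Lambda_nx_k\|\le R,\qquad\|\Lambda_nd_k\|\le\varepsilon^{1/2}R,\qquad\mathcal E_k[\Pi_{n-1}x]\le\varepsilon^{2n+1}R^2.$$

The next lemma shows that one time scale performs one elimination step.

**Lemma 3.6.** *Let $\alpha_+<\bar\alpha$. There is $\kappa\in(0,1]$ such that the following holds for all sufficiently small $\varepsilon$. Let $\{x_k\}\subset\operatorname{ran}E$ satisfy (3.14), with $\alpha_k\in[\alpha_-,\alpha_+]$ and $\theta_k\in[0,\kappa/10]$. Suppose that $k'$ is $(n,R)$-prepared, where $L<n<d$. Put*

$$k''=k'+\lceil\varepsilon^{-2n-1/2}\rceil,\qquad y=\Lambda_nx_{k'}.$$

*Then:*

*(i) for $k'\le k\le k''$, the distance from $\Lambda_nx_k$ to the line $y+\mathbb R\nu_n$ is at most $C\varepsilon^{1/4}R$;*

*(ii) $\|\Lambda_{n+1}x_{k''}-(y-\langle y,e_n\rangle\nu_n)\|\le C\varepsilon^{1/4}R$;*

*(iii) $k''$ is $(n+1,R')$-prepared whenever $R'\ge\max\{\|\Lambda_{n+1}x_{k''}\|,\,C\varepsilon^{1/4}R\}$.*

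*The constants $\kappa$ and $C$, and the threshold for $\varepsilon$, depend only on $\sigma$ and $\alpha_\pm$.*

*Proof.* We apply Lemma 2.4 to three linear images of $\{x_k\}$. Each application requires only that $\kappa$ be below a constant independent of $\varepsilon,n,d$. Sums run over $k'\le k<k''$, and $s_k,u_k,h_k$ correspond to $p_k$ as in (3.6).

**Step 1: the whole sequence.** Here $D_k=\alpha_kE\mathcal A(p_k)$. Thus $\|D_k\|\lesssim\|p_k\|$ and

$$\|D_k\|^2\le\alpha_k^2\|\Pi_0\mathcal A(p_k)\|^2+C\varepsilon^2\|p_k\|^2.$$

Since $\langle w_k,D_k\rangle=\alpha_k\langle p_k,\mathcal A(p_k)\rangle$, inequality (3.8) gives (2.3) with $b_k=c\|p_k\|^2$ and $b'_k=0$. Preparedness gives $\mathcal E_{k'}[x]\lesssim\varepsilon^{2n}R^2$. Hence

$$\sum\|p_k\|^2\lesssim\varepsilon^{2n}R^2,\qquad\sum\|p_k\|\lesssim\varepsilon^{-1/4}R. \tag{3.16}$$

In particular, $\|\Lambda_nd_{k+1}\|\le\frac1{10}\|\Lambda_nd_k\|+C\varepsilon^nR$. Therefore

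$$\|\Lambda_nd_k\|\le\varepsilon^{1/2}R\quad(k'\le k\le k''),\qquad\|\Lambda_nd_{k''}\|\lesssim\varepsilon R. \tag{3.17}$$

Summing (2.2) now gives

$$\Lambda_nx_k=y-\sum_{i=k'}^{k-1}(1+\omega_{i+1})\alpha_i(I-\Pi_{n-1})\mathcal A(p_i)+O(\varepsilon^{1/2}R). \tag{3.18}$$

It follows that $\|\Lambda_nw_k\|\lesssim\varepsilon^{-1/4}R$. Since $h_k=E^2\Lambda_{n+1}w_k$,

$$\|h_k\|\lesssim\varepsilon^{2n+7/4}R. \tag{3.19}$$

**Step 2: the sequence $\Pi_nx_k$.** Now $D_k=\alpha_kE\Pi_n\mathcal A(p_k)$, and the inner product in (2.3) is $\alpha_k\langle p_k-h_k,\mathcal A(p_k)\rangle$. By (3.8) and Young's inequality, (2.3) holds with $b_k=c\|p_k\|^2$ and $b'_k=C\|h_k\|^2$.

Since $\|p_k\|\ge\varepsilon^n\|\Pi_nw_k\|$, Lemma 2.4 gives

$$\mathcal E_{k+1}[\Pi_nx]\le(1-c\varepsilon^{2n})\mathcal E_k[\Pi_nx]+C\|h_k\|^2.$$

By (3.19),

$$\mathcal E_{k''}[\Pi_nx]\lesssim\big(e^{-c\varepsilon^{-1/2}}\varepsilon^{2n}+\varepsilon^{2n+7/2}\big)R^2\lesssim\varepsilon^{2n+7/2}R^2. \tag{3.20}$$

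Together with (3.17), this proves (iii).

**Step 3: the deviation from $\xi_n$.** Define the linear map

$$\Omega x=\Pi_{n-1}x-\varepsilon^n\langle x,e_n\rangle E^{-1}(\xi_n-e_n).$$

Then $E\Omega w_k=u_k-h_k$. The norm of $E^{-1}$ on $\operatorname{ran}\Pi_{n-1}$ is $\varepsilon^{1-n}$, so $\|\Omega-\Pi_{n-1}\|\lesssim\varepsilon$. Consequently,

$$\mathcal E_{k'}[\Omega x]\lesssim\varepsilon^{2n+1}R^2.$$

For the sequence $\Omega x_k$ we have

$$D_k=\alpha_kE\Pi_{n-1}\mathcal A(p_k)+D'_k,\qquad\|D'_k\|\le\|E^{-1}D'_k\|\lesssim\varepsilon^2\|p_k\|.$$

By (3.7), $\|\Pi_{n-1}\mathcal A(p_k)\|\lesssim\|u_k\|$. Hence

$$(1+\kappa)\|D_k\|^2\le\alpha_k^2\|\Pi_0\mathcal A(p_k)\|^2+C\kappa\|u_k\|^2+C\varepsilon^2\|p_k\|^2.$$

On the other hand,

$$2\langle\Omega w_k,D_k\rangle\ge2\alpha_k\langle u_k-h_k,\mathcal A(p_k)\rangle-C\varepsilon^2\|p_k\|^2.$$

So (3.9) gives (2.3) with

$$b_k=c\|u_k\|^2,\qquad b'_k=C\big(\varepsilon^2\|p_k\|^2+\|p_k\|\|h_k\|\big).$$

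Lemma 2.4, (3.16) and (3.19) yield $\sum\|u_k\|^2\lesssim\varepsilon^{2n+1}R^2$. By the Cauchy–Schwarz inequality,

$$\sum\|u_k\|\lesssim\varepsilon^{1/4}R.$$

By (3.7) and Lemma 3.4(iii), each $\mathcal A(p_i)$ is within $C\|u_i\|$ of $\mathbb R\nu_n$. Substituting in (3.18) proves (i).

Finally, (3.20) shows that the $e_n$-coordinate of $\Lambda_nx_{k''}$ is $O(\varepsilon^{7/4}R)$. Since $\langle\nu_n,e_n\rangle=1$, this determines the multiple of $\nu_n$ in (i) up to $O(\varepsilon^{1/4}R)$. Assertion (ii) follows. □

### 3.3. Convergence rates

We now prove the main theorem.

**Theorem 3.7.** *Let $M\ge3$, and let $\sigma$ satisfy $(B1)$ and $(B2)$. There is $\bar\alpha\in(0,2]$, equal to $2$ if $(B3)$ holds, with the following property. For all $0<\alpha_-\le\alpha_+<\bar\alpha$, there exist $\tau,c>0$ and $\eta\in(0,\frac12)$ such that:*

*(i) There are $M$ closed subspaces of a separable Hilbert space and a point $x_1\in Y$ for which every sequence (3.1) with parameters (3.2) satisfies*

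$$\|x_k\|\ge c\,k^{-1/2+\eta}\prod_{i<k}(1-\mu\beta_i)^2,\qquad k\ge1. \tag{3.21}$$

*With equal weights, the same subspaces, starting point and parameters give a geometrically decaying error.*

*(ii) For every sufficiently large integer $d$, there are $M$ subspaces of $\mathbb R^{6d}$ and a point $x_1$ with $\|x_1\|_Y\le1$ for which every such sequence satisfies (3.21) for $k\le e^{cd}$.*

*Proof.* We use the subspaces of Section 3.2, with $d=\infty$ for (i). Take $\tau\le\kappa/80$, small enough also for Lemma 3.2. By Lemma 3.1, it suffices to treat (3.14) with $\theta_k\le\kappa/10$. The constants of Lemmas 2.6 and 3.6 do not depend on $\varepsilon$ or $d$, so $\varepsilon$ can be fixed last, uniformly in $d$.

**The starting point.** Fix an odd integer $n_0>L$. Since $\mathcal K$ is open, it contains a polynomial $y^\circ$. Let

$$x^\circ=E\sum_iy_i^\circ e_{n_0+i}.$$

For large finite $d$, take $x_1=x^\circ$. By (3.15), its $Y$-norm is bounded independently of $d$. It can be normalized afterwards by homogeneity.

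For $d=\infty$, the equal-weight operator $M^{-1}\sum_jQ_j$ leaves $X$ invariant and restricts to $A=EN_{1/M}E$. This operator is injective and comparable to $E^2$. By Lemma 2.2, $\operatorname{ran}A^{1/2}=\operatorname{ran}E$, and the norms $\|A^{-1/2}\cdot\|$ and $\|E^{-1}\cdot\|$ are equivalent there. Hence $\mathbf 1_{[a,1]}(A)x^\circ\to x^\circ$ in the latter norm as $a\downarrow0$. Take

$$x_1=\mathbf 1_{[a,1]}(A)x^\circ$$

with $a$ small. By Lemma 3.2, equal weights converge geometrically from this point.

Identify a vector $\sum_iy_ie_{n+i}$ in the range of $\Lambda_n$ with the series $\sum_iy_i\zeta^i$. In both cases, $y^{(n_0)}:=\Lambda_{n_0}x_1$ belongs to $\mathcal K$, and time $1$ is $(n_0,\|y^{(n_0)}\|)$-prepared.

**Growth across the scales.** Put $k_{n_0}=1$ and $k_{n+1}=k_n+\lceil\varepsilon^{-2n-1/2}\rceil$. Write $S_n$ for $S_{n\bmod2}$.

For $n>n_0$, let $y^{(n)}$ be the series of $\Lambda_nx_{k_n}$. If $d$ is finite, we complete this series by giving it the coefficients of $S_{n-1}y^{(n-1)}$ in degrees greater than $d-n$. Put $R_n=\|y^{(n)}\|$.

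If $k_n$ is $(n,R_n)$-prepared and $n<d$, Lemma 3.6(ii) gives

$$\|y^{(n+1)}-S_ny^{(n)}\|\le C\varepsilon^{1/4}R_n. \tag{3.22}$$

Suppose in addition that $n$ is odd, $n+1<d$ and $y^{(n)}\in\mathcal K$. Lemma 2.6 gives $\|Sy^{(n)}\|\gtrsim R_n$, and hence $\|S_1y^{(n)}\|\gtrsim R_n$. For small $\varepsilon$, $R_{n+1}$ is therefore comparable to $R_n$. By Lemma 3.6(iii), $k_{n+1}$ is $(n+1,R_{n+1})$-prepared.

A second application of (3.22) gives

$$\|y^{(n+2)}-Sy^{(n)}\|\le C\varepsilon^{1/4}R_n\le\delta_1R_n.$$

Thus $y^{(n+2)}\in\mathcal K$ and $|y^{(n+2)}|_+\ge\gamma|y^{(n)}|_+$. In particular $R_{n+2}$ is comparable to $R_{n+1}$, so $k_{n+2}$ is $(n+2,R_{n+2})$-prepared. By induction,

$$R_n\gtrsim\gamma^{n/2},\qquad n_0\le n<d. \tag{3.23}$$

**The error at every time.** Let $k_n\le k\le k_{n+1}$, where $n+\ell+2\le d$. Let $n'$ be the odd number in $\{n+1,n+2\}$.

The operator $S_n$ annihilates the series corresponding to $\nu_n$, namely $1$ or $\Phi$. Also, the first $m$ coefficients of $S_ny$ depend only on the first $m+1$ coefficients of $y$. By Lemma 3.6(i) and (3.22), the first $\ell$ coefficients of $y^{(n')}$ are therefore a bounded linear function of the first $\ell+2$ coordinates of $\Lambda_nx_k$, up to an error $O(\varepsilon^{1/4}R_n)$.

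By Lemma 2.6(ii), those $\ell$ coefficients have norm at least $cR_n$. For small $\varepsilon$, (3.23) now gives

$$\|x_k\|\gtrsim\varepsilon^{n+\ell+1}R_n\gtrsim\varepsilon^{\ell+1}(\varepsilon\sqrt\gamma)^n.$$

Fix $\varepsilon$ so small that all the preceding requirements hold and

$$\eta=\frac{\log\gamma}{4\log(1/\varepsilon)}<\frac12.$$

Then $(\varepsilon\sqrt\gamma)^n=(\varepsilon^{-2n})^{-1/2+\eta}$. Moreover, $k\ge k_n\ge c\varepsilon^{-2n}$, with a constant that may now depend on $\varepsilon$. Hence $\|x_k\|\ge ck^{-1/2+\eta}$.

For $d=\infty$ this covers every $k$. For finite $d$ it covers $k\le k_{d-\ell-1}$, and this bound grows exponentially with $d$. □

The assumption $M\ge3$ cannot be dropped. The following result extends the two-subspace estimate of [2, Theorem 3] from remotest projections to all regular weights.

**Theorem 3.8.** *Let $M=2$, let the weights be $\lambda$-regular, and let $\alpha_k\in[\alpha_-,\alpha_+]\subset(0,2)$. Then iteration (1.4) satisfies*

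$$\|x_k\|\le C\|x_1\|_Yk^{-1/2},$$

*where $C$ depends only on $\lambda$ and $\alpha_\pm$.*

*Proof.* Write $x_{k+1}=W_kx_k$, where

$$W_k=I-\alpha_k\big(\sigma_1(x_k)Q_1+\sigma_2(x_k)Q_2\big)$$

is a self-adjoint contraction. It is classical, and immediate by expansion, that $(Q_1-Q_2)^2$ commutes with $Q_1$ and $Q_2$. Hence no $W_k$ increases the seminorm $\|(Q_1-Q_2)h\|$, which is at most $2J(h)$.

Furthermore,

$$Q_1W_k=(1-\alpha_k)Q_1+\alpha_k\sigma_2(x_k)Q_1(Q_1-Q_2),$$

and the symmetric identity holds for $Q_2$. Since $\sup_k|1-\alpha_k|<1$, summing a geometric series gives $J(Wh)\le CJ(h)$ for every finite product $W$ of the operators $W_k$.

By (2.1),

$$\|x_k\|^2=\langle x_1,W_1\cdots W_{k-1}x_k\rangle\le C\|x_1\|_YJ(x_k).$$

We finish with the recursion of DeVore and Temlyakov [4]. Convexity of the squared norm and regularity give

$$\|x_{k+1}\|^2\le\|x_k\|^2-\alpha_k(2-\alpha_k)\lambda J(x_k)^2\le\|x_k\|^2-c\,\frac{\|x_k\|^4}{\|x_1\|_Y^2}.$$

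As long as the iterates are nonzero, $\|x_k\|^{-2}$ thus increases by at least $c\|x_1\|_Y^{-2}$ at each step. Since $\|x_1\|\le\|x_1\|_Y$, the estimate follows. □

**Corollary 3.9.** *Let $M\ge2$, and let $\sigma$ be a rule (1.3). The following statements are equivalent.*

*(a) For all closed subspaces, all $x_1\in Y$ and all constant $\alpha_k=\alpha\in(0,1)$, iteration (1.4) satisfies $\|x_k\|=O(k^{-1/2})$.*

*(b) For all such data on which equal weights converge geometrically, $\|x_k\|=O(k^{-1/2+\eta})$ for every $\eta>0$.*

*(c) Either $M=2$ or $g$ is constant.*

*Proof.* Lemma 3.2 and Theorem 3.8 show that (c) implies (a), and (a) clearly implies (b). A rule (1.3) satisfies $(B1)$, and

$$\psi(t)=\frac{g(t)}{(M-1)g(1)+g(t)}\quad(t\le1),\qquad\psi(t)=\frac{g(1)}{(M-1)g(1/t)+g(1)}\quad(t\ge1).$$

If $g$ is not constant, then $(B2)$ holds. For $M\ge3$, Theorem 3.7(i) then contradicts (b). □

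**Remark 3.10.** *Under the assumptions of Theorem 3.7, part (ii) also compares iteration counts for (1.4). Let $K_d=\lfloor e^{cd}\rfloor$, and ask for the accuracy $\frac c2K_d^{-1/2+\eta}$. The dynamic weights need more than $K_d$ iterations. By Lemma 3.2, any fixed positive weight vector needs $O(K_d^{1-2\eta})$. The ratio grows exponentially with the dimension, although $M$ stays fixed.*

## 4. Examples

Table 1 applies Theorem 3.7 to several rules of the form (1.3). The formula for $\psi$ above shows that $(B3)$ holds exactly when $g(t)>g(0)$ for all $t>0$. The entries are consequences of the theorem; no computation is involved.

**Table 1.** Relaxation parameters for which the rate $O(k^{-1/2})$ is shown to fail when $M\ge3$.

| Rule | $g(t)$ | Relaxation parameters |
|---|---|---|
| Residual-proportional, (1.2) | $t$ | every $\alpha\in(0,2)$ |
| Power of the residual | $t^a$, $a>0$ | every $\alpha\in(0,2)$ |
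| Softmax of the relative residual | $e^{at}$, $a>0$ | every $\alpha\in(0,2)$ |
| Affine bias | $1+at$, $a>0$ | every $\alpha\in(0,2)$ |
| Bias above a threshold | $\max\{t,\frac12\}$ | all sufficiently small $\alpha$ |

For the affine rule, every weight lies between $1/((1+a)M)$ and $(1+a)/M$. An arbitrarily weak bias can therefore cost a power of $k$.

Consider next the IDSA with the weights (1.2), $M\ge3$, $f(x,y)=\langle x,y-x\rangle$, $0<\mu\le1$ and sufficiently small $\tau$. On the example of Theorem 3.7(i):

- The steps $\beta_k=1/(k+1)$ used in [9] give an error of at least $ck^{-1/2+\eta-2\mu}$.
- The admissible steps $\beta_k=1/((k+2)\log(k+2))$ give an error of at least $ck^{-1/2+\eta}/\log^2(k+2)$.

In both cases, replacing (1.2) by equal weights gives linear convergence.

**Remark 4.1.** *These are worst-case results. The subspaces and the starting point are specially constructed, and the proof gives only a very small $\eta$. Nothing here contradicts the experiments on boxes in [9], and the value $\tau=0.8$ used there is not covered. Pure remotest-set control does not satisfy $(B2)$, so Theorem 3.7 does not settle [2, Problem 2].*

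## 5. Conclusion

Favoring larger residuals improves the guarantee for a single projection step, but it can worsen the order of convergence. Within the family (1.3), and for three or more subspaces, equal weights are the only rule that keeps the rate $O(k^{-1/2})$ on $Y$ for all relaxation parameters. For two subspaces, every regular rule keeps it. The residual-proportional rule can lose it for every relaxation parameter in $(0,2)$, and small inertial factors do not prevent the loss.

Three questions remain. The first is the exact worst-case exponent of (1.2) for a given $M$. The second is the effect of large inertial factors. The third is whether weights that depend on the history of the residuals can keep the one-step advantage without losing the rate.
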